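# Optimal Feedback Functions for Large Gaussian Linear Programs with Inexact Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We find the best accuracy with which the primal–dual solution of a linear program can be recovered from inexact coefficients. The coefficients are independent Gaussian variables whose parameters satisfy an explicit solvability condition, the errors are Gaussian of known relative size δ, and the numbers of variables and constraints grow in proportion. The lower bound holds for every recovery method. It is attained by the method of feedback functions with an explicit pair of functions, one for the primal and one for the dual variables, and with no other pair. If δ then tends to zero, the least root-mean-square error is of order $\delta^{2/3}$ and is asymptotically $2^{-1/6}$ times the error made without regularization.

**Keywords:** linear program, feedback functions, regularization, inexact data, lower bound, Gaussian random matrix

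## 1. INTRODUCTION

Let $A$ be an $m\times n$ matrix. We study the mutually dual linear programs

$$\text{maximize }\sigma^{\rm T}x\quad\text{subject to}\quad x\ge0,\quad Ax\le\beta, \tag{1.1}$$

$$\text{minimize }\beta^{\rm T}\Lambda\quad\text{subject to}\quad \Lambda\ge0,\quad A^{\rm T}\Lambda\ge\sigma, \tag{1.2}$$

with unknowns $x=(\xi_j)$ and $\Lambda=(\lambda_i)$. Umnov and Umnov [1] proposed regularizing this pair by the system

$$Q_1(\xi_j)=(\sigma-A^{\rm T}\Lambda)_j\quad\forall j=[1,n],\qquad Q_2(\lambda_i)=(Ax-\beta)_i\quad\forall i=[1,m]. \tag{1.3}$$

Here $Q_1,Q_2$ are *feedback functions*, by which we mean continuous increasing bijections of $(0,\infty)$ onto $\mathbb R$. In [1], $Q_1=Q_2=\tau\Psi$ with small $\tau>0$. The examples there use $\Psi(s)=\ln s$ and $\Psi(s)=(s-1/s)/2$, and the choice of $\Psi$ is left open.

We ask how accurate this regularization can be made when the coefficients contain errors, and whether another method can do better. We answer both questions for independent Gaussian coefficients with Gaussian errors of known relative size $\delta\in(0,1)$, as $n\to\infty$ and $m/n\to\kappa\in(0,\infty)$, under the solvability condition (2.3).

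1. No method has limiting mean-square error below an explicit number $\mathcal E(\delta)$. System (1.3) with the functions (2.7) attains this bound (Theorem 3.5).
2. No other feedback functions attain it. In particular, both examples of [1] are strictly worse, however $\tau$ is chosen (Theorem 3.6 and Corollary 3.1).
3. As $\delta\to0$, we have $\mathcal E(\delta)\sim C_*\delta^{4/3}$, while solving the perturbed programs exactly gives $2^{1/3}C_*\delta^{4/3}$ (Theorem 3.7). Thus, in this limit, the greatest possible reduction of the root-mean-square error is by the factor $2^{1/6}$.

## 2. OUTLINE OF THE CONSTRUCTION OF OPTIMAL FEEDBACK FUNCTIONS

Put

$$z=\begin{pmatrix}x\\ \Lambda\end{pmatrix},\qquad q=\begin{pmatrix}-\sigma\\ \beta\end{pmatrix},\qquad M=\begin{pmatrix}0&A^{\rm T}\\-A&0\end{pmatrix}.$$

Then (1.3) reads $Q(z)+q+Mz=0$, and the solutions of (1.1), (1.2) are characterized by

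$$z\ge0,\qquad q+Mz\ge0,\qquad z^{\rm T}(q+Mz)=0. \tag{2.1}$$

Let $I_1$ and $I_2$ be the index sets of $x$ and $\Lambda$ within $z$. Throughout, $k\in\{1,2\}$ and $\bar k=3-k$. For vectors of any length we write $\langle u,v\rangle=u^{\rm T}v/n$ and $|u|^2=\langle u,u\rangle$. In $\langle u,v\rangle_k$ the sum is restricted to $I_k$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, a dot denotes a derivative, and $y_+=\max(y,0)$. The variables $G,G_0$ are independent standard Gaussians. Limits of random quantities are in probability unless stated otherwise, and $o_P(1)$ tends to zero in probability.

The data $d=(A,q)$ have independent entries: those of $A$ are $N(0,1/n)$, and $q_i\sim N(\mu_k,1)$ for $i\in I_k$. Two data sets with this law are *$\rho$-correlated* if the pairs of corresponding entries are independent Gaussian pairs with correlation $\rho$. We observe only

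$$\tilde d=\mathsf Ed+t(d-\mathsf Ed)+\delta(d_0-\mathsf Ed),\qquad t=\sqrt{1-\delta^2}, \tag{2.2}$$

where $d_0$ is an independent copy of $d$. Thus $d$ and $\tilde d$ are $t$-correlated. Up to a known affine rescaling, this is additive noise in every coefficient.

Let $z^*=z^*(d)$ be the solution of (2.1) if it exists and is unique, and let $z^*=0$ otherwise. A *recovery method* is any sequence of measurable maps $\tilde d\mapsto\hat z$. It may depend on $\kappa,\mu_1,\mu_2,\delta$. Its mean-square error is $|\hat z-z^*|^2$.

Put $\kappa_1=1$, $\kappa_2=\kappa$, and

$$H_k(r)=\left(\kappa_k\,\mathsf E(G_0+rG-\mu_k)_+^2\right)^{1/2}.$$

We assume throughout that

$$\inf_{r>0}\frac{H_k(r)}r<\sqrt{\kappa_{\bar k}/2},\qquad k=1,2. \tag{2.3}$$

For any $\kappa$, this holds if $\mu_1,\mu_2$ are large enough. For $\kappa=1$ it holds for all $\mu_1,\mu_2>0$, since then $H_k(r)^2=r^2/2-\mu_kr\sqrt{2/\pi}+O(1)$ as $r\to\infty$.

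We shall see that the function

$$W(u,v)=uH_1(v)-vH_2(u),\qquad u,v\ge0,$$

has a unique saddle point $(r_1,r_2)$ (maximum in $u$, minimum in $v$), with $r_1,r_2>0$. Set

$$\gamma_k=H_k(r_{\bar k})/r_k,\qquad V_k=1+r_{\bar k}^2. \tag{2.4}$$

We shall also see that, for $0\le\rho<1$, the system

$$\gamma_k^2\omega_k=\kappa_k\,\mathsf E(Y_k)_+(Y_k')_+,\qquad \operatorname{Cov}(Y_k,Y_k')=\rho(1+\omega_{\bar k}), \tag{2.5}$$

where $(Y_k,Y_k')$ is a Gaussian pair with both marginals $N(-\mu_k,V_k)$, has a unique solution with $\omega_k=\omega_k(\rho)\in[0,r_k^2]$. Define

$$e_k(\rho)=r_k^2-\omega_k(\rho),\qquad \mathcal E(\delta)=e_1(t^2)+e_2(t^2),\qquad \mathcal E_0(\delta)=2e_1(t)+2e_2(t). \tag{2.6}$$

The number $\mathcal E_0(\delta)$ will be the limiting error of the unregularized solution $z^*(\tilde d)$.

The following picture motivates the construction. A component of $z^*$ behaves like $(Y_k)_+/\gamma_k$, and the observation reveals $Y_k$ up to a Gaussian error of variance

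$$\nu_k^2=V_k-t^2\bigl(1+\omega_{\bar k}(t^2)\bigr)\ge\delta^2V_k .$$

The best estimate should therefore involve

$$\varphi(u)=\mathsf E(u+G)_+ .$$

This is a smoothing of $u_+$ of the kind studied in [2]. It maps $\mathbb R$ onto $(0,\infty)$, and $0<\dot\varphi<1$. The feedback functions that reproduce this estimate are

$$\boxed{\;Q_k^\circ(s)=\frac{\nu_k}{t}\,\varphi^{-1}\!\left(\frac{\gamma_ks}{\nu_k}\right)-t\gamma_ks+\frac{1-t}{t}\,\mu_k\;} \tag{2.7}$$

They are feedback functions because $\dot Q_k^\circ>\gamma_k\delta^2/t$ and $Q_k^\circ(+0)=-\infty$. We denote by $z^\circ$ the solution of (1.3) with these functions and the observed data $\tilde d$.

For a fixed solvable pair, methods such as the pointwise residual method [3] have error of the order of the data error, with a constant depending on the pair. Our lower bound shows that no method keeps this order uniformly in the dimension, even on typical Gaussian programs. Optimal values of random programs with exact data are computed in [4, 5], and the empirical distribution of the solution of a related random complementarity problem is found in [6].

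The closest ideas come from high-dimensional regression. The best convex loss is found in [7]. The choice of a regularizer whose proximal map is a scalar conditional mean appears in [8], and (2.7) follows that principle. In regression, however, convex penalties may fail to reach the least possible error [9]. Our proof uses deletion of one variable, as in [10], and a contraction equation for the inner product of two correlated solutions, as in [11]. To our knowledge, neither the least error of recovering the solution of a random linear program nor a method attaining it was known.

**Example 1.** Let $m=n$ and $\mu_1=\mu_2=\mu>0$. By symmetry, $Q_1^\circ=Q_2^\circ$, so a single feedback function suffices, as in [1]. Take $\mu^2=p/((2\pi e)^{-1/2}-p)$, where $p=\mathsf P(G>1)$. Then $\mu\approx1.380$, $V_k=\mu^2$, and $\gamma_k=\sqrt p\approx0.398$. Table 1 gives rounded values of the expressions (2.6).

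**Table 1.** Limiting mean-square errors in Example 1

| $\delta$ | $\mathcal E$ (optimal feedback) | $\mathcal E_0$ (no regularization) | $\mathcal E_0/\mathcal E$ |
|---|---|---|---|
| $10^{-1}$ | $0.211$ | $0.278$ | $1.32$ |
| $10^{-2}$ | $1.15\times10^{-2}$ | $1.46\times10^{-2}$ | $1.27$ |
| $10^{-3}$ | $5.48\times10^{-4}$ | $6.91\times10^{-4}$ | $1.26$ |

## 3. PROOF OF OPTIMALITY OF THE FEEDBACK FUNCTIONS

We use Gaussian integration by parts and the Poincaré inequality $\operatorname{Var}f(g)\le\mathsf E\|\nabla f(g)\|^2$ for a standard Gaussian vector $g$. We also use the standard facts that all moments of $\|A\|$ are bounded in $n$ and that $\mathsf P(\|A\|\le2+\sqrt\kappa)\to1$. Three further known results are needed.

**(A)** Let $f_1,f_2$ be Lipschitz and let $(Y,Y')$ be a nondegenerate Gaussian pair with fixed marginals. The derivative of $\mathsf Ef_1(Y)f_2(Y')$ with respect to $\operatorname{Cov}(Y,Y')$ is $\mathsf E\dot f_1(Y)\dot f_2(Y')$ (see [11, Lemma 5.2]).

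**(B)** If $g\sim N(0,v\,\mathrm{Id}_N)$ and $f:\mathbb R^N\to\mathbb R^N$ is $\ell$-Lipschitz, then, by [12, Theorem 2.1],

$$\mathsf E\bigl(g^{\rm T}f(g)-v\operatorname{div}f(g)\bigr)^2\le v\,\mathsf E\|f(g)\|^2+v^2N\ell^2 .$$

**(C)** Let $S\subset\mathbb R^n$ and $T\subset\mathbb R^m$ be compact, let $\psi(x,\Lambda)$ be continuous, and let $g,g'$ be independent standard Gaussian vectors. Gordon's inequality, in the form of [13, Theorem II.1(i)], gives for every $c$

$$\mathsf P\Bigl(\max_{x\in S}\min_{\Lambda\in T}(\psi-\Lambda^{\rm T}Ax)>c\Bigr)\le2\,\mathsf P\Bigl(\max_{x\in S}\min_{\Lambda\in T}\bigl(\psi+|\Lambda|\,g^{\rm T}x-|x|\,g'^{\rm T}\Lambda\bigr)\ge c\Bigr).$$

Call a pair $\Phi=(\Phi_1,\Phi_2)$ *admissible* if the functions $\Phi_k:\mathbb R\to[0,\infty)$ are nonconstant, nondecreasing, and $\ell$-Lipschitz for some $\ell$. Consider the system

$$z=\Phi(-q-Mz), \tag{3.1}$$

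where $\Phi_k$ acts on the components in $I_k$. The pair $\Phi_k=(Q_k^\circ)^{-1}$ is admissible, and for it (3.1) is (1.3).

System (3.1) has a unique solution, because the possibly multivalued operator $\Phi^{-1}+M$ is maximal monotone and strongly monotone. Let $z,z'$ be the solutions for the same $\Phi$ and two data sets. Since $M$ is skew-symmetric and $(\Phi_k(u)-\Phi_k(u'))^2\le\ell(\Phi_k(u)-\Phi_k(u'))(u-u')$, we have

$$\|z-z'\|^2\le-\ell\,(z-z')^{\rm T}\bigl(q-q'+(M-M')z'\bigr). \tag{3.2}$$

**Definition.** A *scalar model* $(R,\Gamma,\eta)$ consists of numbers $R_k\ge0$, $\Gamma_k>0$ and Lipschitz functions $\eta_k\ge0$ such that $0\le\dot\eta_k\le1/\Gamma_k$ and

$$R_k^2=\kappa_k\mathsf E\eta_k(Y_k)^2,\qquad \Gamma_{\bar k}=\kappa_k\mathsf E\dot\eta_k(Y_k),\qquad Y_k\sim N(-\mu_k,1+R_{\bar k}^2). \tag{3.3}$$

The model *belongs to* $\Phi$ if

$$\eta_k(y)=\Phi_k\bigl(y-\Gamma_k\eta_k(y)\bigr)\quad\forall y. \tag{3.4}$$

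With two scalar models and a number $\rho\in[0,1)$ we associate the system

$$\Omega_k=\kappa_k\mathsf E\eta_k(Y_k)\eta_k'(Y_k'),\qquad \operatorname{Cov}(Y_k,Y_k')=\rho(1+\Omega_{\bar k}),\qquad 0\le\Omega_k\le R_kR_k'. \tag{3.5}$$

Primes refer to the second model, and $(Y_k,Y_k')$ is a Gaussian pair.

We first construct the models that describe quadratic regularization and its limit.

**Theorem 3.1.** *For $0\le\varepsilon\le1$, the function $W_\varepsilon=W-\varepsilon(u^2-v^2)/2$ has a unique saddle point $r^\varepsilon$ in $[0,\infty)^2$. Its coordinates are positive, and $r^\varepsilon\to r^0=r$ as $\varepsilon\to0$. Together with*

$$\gamma_k^\varepsilon=H_k(r^\varepsilon_{\bar k})/r_k^\varepsilon-\varepsilon,\qquad \eta_k^\varepsilon(y)=y_+/(\gamma_k^\varepsilon+\varepsilon),$$

*it forms a scalar model. For $\varepsilon>0$, this model belongs to $\Phi_k(y)=y_+/\varepsilon$.*

**Proof.** 1. The function $H_k$ is positive, even, convex, and real analytic, and $H_k(r)/r\to\sqrt{\kappa_k/2}$ as $r\to\infty$. It cannot be affine on an interval, so it is strictly convex.

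By (2.3), there are $u_0,v_0>0$ such that $W(u_0,v)\to+\infty$ as $v\to\infty$ and $W(u,v_0)\to-\infty$ as $u\to\infty$. On a square $[0,N]^2$ containing $(u_0,v_0)$, the concave–convex function $W_\varepsilon$ has a saddle point $(u,v)$, and

$$W(u_0,v)\le W(u,v_0)+(u_0^2+v_0^2)/2 .$$

This bounds $(u,v)$ independently of $N$ and $\varepsilon$. For large $N$, it is therefore a saddle point on the whole quadrant.

Every saddle point has positive coordinates, since $\partial_uW_\varepsilon(0,v)=H_1(v)>0$ and $\partial_vW_\varepsilon(u,0)=-H_2(u)<0$. Strict convexity of $H_1,H_2$ now gives uniqueness. Every limit point of $r^\varepsilon$ as $\varepsilon\to0$ is a saddle point of $W$, so $r^\varepsilon\to r$.

2. Omit the superscript $\varepsilon$. The stationarity conditions are

$$H_k(r_{\bar k})=r_{\bar k}\dot H_{\bar k}(r_k)+\varepsilon r_k .$$

Integration by parts gives $H_k(r_{\bar k})\dot H_k(r_{\bar k})=r_{\bar k}\kappa_k\mathsf P(Y_k>0)$. Hence

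$$\gamma_{\bar k}(\gamma_k+\varepsilon)=\kappa_k\mathsf P(Y_k>0). \tag{3.6}$$

This shows that $\gamma_{\bar k}>0$ and gives the second equation in (3.3). The first equation is the definition of $\gamma_k$. Equation (3.4) follows by substitution. ∎

**Theorem 3.2.** *At most one scalar model belongs to an admissible pair $\Phi$. For any two scalar models, system (3.5) has at most one solution.*

**Proof.** 1. Let two models belong to $\Phi$. Put $Y_k=G_0+R_{\bar k}G-\mu_k$ and $X_k=\eta_k(Y_k)$, and define $Y_k',X_k'$ with the same $G_0,G$. By (3.3),

$$\kappa_k\mathsf EG_0X_k=\Gamma_{\bar k},\qquad \kappa_k\mathsf EGX_k=R_{\bar k}\Gamma_{\bar k},\qquad \kappa_k\mathsf EX_kX_k'\le R_kR_k' .$$

Put $B_k=(R_k-R_k')(R_k\Gamma_k-R_k'\Gamma_k')$. Equation (3.4) gives

$$\begin{aligned}\frac{\kappa_k}{\ell}\mathsf E(X_k-X_k')^2&\le\kappa_k\mathsf E(X_k-X_k')\bigl((R_{\bar k}-R'_{\bar k})G-\Gamma_kX_k+\Gamma_k'X_k'\bigr)\\&\le B_{\bar k}-\Gamma_kR_k^2-\Gamma_k'R_k'^2+(\Gamma_k+\Gamma_k')R_kR_k'=B_{\bar k}-B_k .\end{aligned}$$

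Summing over $k$, we get $X_k=X_k'$ almost surely. Thus $R=R'$ and $\Gamma=\Gamma'$, and (3.4) then gives $\eta=\eta'$.

2. In any scalar model, $\kappa_k\mathsf E\dot\eta_k(Y_k)^2\le\Gamma_{\bar k}/\Gamma_k$. By (A) and the Cauchy–Schwarz inequality, two solutions $\Omega,\hat\Omega$ of (3.5) satisfy

$$|\Omega_k-\hat\Omega_k|\le\rho\left(\frac{\Gamma_{\bar k}\Gamma'_{\bar k}}{\Gamma_k\Gamma_k'}\right)^{1/2}|\Omega_{\bar k}-\hat\Omega_{\bar k}|,\qquad k=1,2.$$

The product of the two factors is $\rho^2<1$, so $\Omega=\hat\Omega$. ∎

The next theorem connects scalar models with large systems.

**Theorem 3.3.** *Let $\Phi,\Phi'$ be fixed admissible pairs, and let $d,d'$ be $\rho$-correlated, $0\le\rho<1$. Let $z$ solve (3.1) for $\Phi,d$, and let $z'$ solve it for $\Phi',d'$. Then a scalar model belongs to each pair, system (3.5) has a solution, and*

$$\langle z,z\rangle_k\to R_k^2,\qquad \langle z,z'\rangle_k\to\Omega_k,\qquad \frac1n\sum_{i\in I_k}\chi(z_i)\to\kappa_k\mathsf E\chi(\eta_k(Y_k)) \tag{3.7}$$

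*for every bounded Lipschitz function $\chi$.*

**Proof.** 1. Comparison with zero data in (3.2) gives $|z|\le C(1+|q|+\|A\|)$, with $C$ independent of $n$. Hence all moments of $|z|$ are bounded.

Write $(d,d')$ as an affine function of a standard Gaussian vector. By (3.2), $z$ is a locally Lipschitz function of this vector, and its Jacobian has operator norm at most $C(1+|z|)$. The same holds for $z'$. By the Poincaré inequality, the three left-hand sides in (3.7) and the quantity $\langle\mathsf Eq-q,z\rangle_k$ have variance $O(1/n)$. Their means are bounded.

From any subsequence we can thus extract one along which, in $L^2$,

$$\langle z,z\rangle_k\to R_k^2,\qquad\langle\mathsf Eq-q,z\rangle_k\to\Gamma_{\bar k},\qquad\langle z,z'\rangle_k\to\Omega_k \tag{3.8}$$

for some constants, and likewise for $z'$. By Theorem 3.2, it suffices to show that these constants satisfy (3.3)–(3.5) and to compute the limit of the mean of the last sum in (3.7).

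2. Fix $i\in I_k$. The $i$th column of $M$ vanishes on $I_k$. Let $a$ be its restriction to $I_{\bar k}$, and let $h$ be the restriction of $q$ to $I_{\bar k}$.

Delete the $i$th unknown and the $i$th equation from (3.1). Let $Z(h)$ be the $I_{\bar k}$-part of the solution of the reduced system, regarded as a function of $h$. By (3.2), $Z$ is $\ell$-Lipschitz and $-Z$ is monotone. As in item 1, $|Z(h)|$ has bounded moments. The variables $q_i$ and $a\sim N(0,n^{-1}\mathrm{Id})$ are independent of each other and of the reduced data.

The $I_{\bar k}$-part of $z$ equals $Z(h+z_ia)$. By skew symmetry, the deleted equation is

$$z_i=\Phi_k\bigl(y-D(z_i)\bigr), \tag{3.9}$$

where

$$y=-q_i+a^{\rm T}Z(h),\qquad D(s)=-a^{\rm T}\bigl(Z(h+sa)-Z(h)\bigr).$$

The function $D$ is nondecreasing and $D(0)=0$. Therefore $0\le z_i\le\Phi_k(y)$. Given the reduced data, $y\sim N(-\mu_k,1+|Z(h)|^2)$, so all moments of $z_i$ are bounded in $n$.

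Also, $\|Z(h+z_ia)-Z(h)\|\le\ell z_i\|a\|$ is bounded in probability. Consequently, the limits (3.8) for the block $I_{\bar k}$ remain valid in probability with $Z(h),Z'(h')$ in place of $z,z'$.

3. Fix $s>0$. Apply (B) to the function $a\mapsto Z(h+sa)-Z(h)$, conditionally on the reduced data. This gives

$$\mathsf E\Bigl(D(s)+\frac sn(\operatorname{div}Z)(h+sa)\Bigr)^2=O(1/n).$$

Next, condition on the reduced data other than $h$. Apply (B) to the vector $g=h+sa-\mathsf Eh$, with $v=1+s^2/n$, and the function $g\mapsto Z(g+\mathsf Eh)$. The mean of the right-hand side of (B) is $O(n)$, so

$$\frac vn(\operatorname{div}Z)(h+sa)=\langle g,Z(h+sa)\rangle+o_P(1)=\langle h-\mathsf Eh,Z(h)\rangle+o_P(1)\to-\Gamma_k .$$

Thus $D(s)\to\Gamma_ks$, and in particular $\Gamma_k\ge0$. Since $D$ is monotone, this convergence in probability is uniform on bounded intervals of $[0,\infty)$. Hence $D(z_i)=\Gamma_kz_i+o_P(1)$.

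4. Equation (3.4) defines a unique function $\eta_k$. It is nonnegative, nonconstant, nondecreasing, and $\ell$-Lipschitz, and $\Gamma_k\dot\eta_k\le1$. By (3.9),

$$z_i=\eta_k(y)+o_P(1),\qquad\text{and similarly}\qquad z_i'=\eta_k'(y')+o_P(1).$$

Given both reduced data sets, $(\mu_k-q_i,y,y')$ is Gaussian, and the covariance of $y$ and $y'$ is $\rho(1+\langle Z(h),Z'(h')\rangle)$. This triple therefore converges in law to a Gaussian triple $(G_0,Y_k,Y_k')$. Here $Y_k,Y_k'$ have the marginals in (3.3) and the covariance in (3.5), and $\operatorname{Cov}(G_0,Y_k)=1$.

The indices in $I_k$ are exchangeable. For example, $\mathsf E\langle z,z'\rangle_k=(\kappa_k+o(1))\,\mathsf Ez_iz_i'$. The moment bounds of item 2 allow passage to the limit in the means of $z_i^2$, $(\mu_k-q_i)z_i$, $z_iz_i'$, and $\chi(z_i)$. Since $\mathsf EG_0\eta_k(Y_k)=\mathsf E\dot\eta_k(Y_k)>0$, we obtain $\Gamma_{\bar k}>0$, (3.3), (3.5), and (3.7). ∎

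The exact solution is not of the form (3.1) with an admissible pair, so it needs a separate argument.

**Theorem 3.4.** *With probability tending to one, programs (1.1), (1.2) have unique solutions. The solvability of (3.5) and the limits (3.7) remain valid if one or both of $z,z'$ are the exact solutions $z^*(d),z^*(d')$, to which we assign the scalar model $R_k=r_k$, $\Gamma_k=\gamma_k$, $\eta_k(y)=y_+/\gamma_k$.*

**Proof.** 1. Fix $\theta>0$. Let $(\hat x,\hat\Lambda)$ be a saddle point of the Lagrangian $L=\sigma^{\rm T}x+\beta^{\rm T}\Lambda-\Lambda^{\rm T}Ax$ on

$$\{x\ge0:|x|\le r_1+\theta\}\times\{\Lambda\ge0:|\Lambda|\le r_2+\theta\}.$$

Put $\hat L=L(\hat x,\hat\Lambda)/n$.

For a nonempty compact set $J\subset[0,r_1+\theta]$, apply (C), conditionally on $q$, to $S=\{x\ge0:|x|\in J\}$ and $T=\{\Lambda\ge0:|\Lambda|=r_2\}$. By the law of large numbers,

$$|(\sigma+r_2g)_+|\to H_1(r_2),\qquad |(ug'-\beta)_+|\to H_2(u)>0 .$$

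The second convergence is uniform on $J$, because its left-hand side is $|g'|$-Lipschitz in $u$. For $|x|=u$, choose $\Lambda\in T$ proportional to $(ug'-\beta)_+$. The function on the right-hand side of (C), divided by $n$, is then at most

$$u\,|(\sigma+r_2g)_+|-r_2\,|(ug'-\beta)_+| .$$

It follows that

$$\frac1n\max_S\min_TL\le\max_{u\in J}W(u,r_2)+o_P(1).$$

Since $n\hat L\le\min_TL(\hat x,\cdot)$, the choices $J=[0,r_1+\theta]$ and $J=\{r_1+\theta\}$ give

$$\hat L\le W(r_1,r_2)+o_P(1),\qquad \hat L\le W(r_1+\theta,r_2)+o_P(1)\quad\text{if }|\hat x|=r_1+\theta .$$

Interchanging the primal and dual programs gives

$$\hat L\ge W(r_1,r_2)-o_P(1),\qquad \hat L\ge W(r_1,r_2+\theta)-o_P(1)\quad\text{if }|\hat\Lambda|=r_2+\theta .$$

By strict convexity of $H_1,H_2$, we have $W(r_1+\theta,r_2)<W(r_1,r_2)<W(r_1,r_2+\theta)$. So, with probability tending to one, neither norm constraint is active, and $(\hat x,\hat\Lambda)$ solves (2.1).

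Almost surely all square submatrices of $(A\ \ \beta)$ and $(A^{\rm T}\ \sigma)$ are nonsingular. Both programs are then nondegenerate, and the solution is unique. Since $\theta$ is arbitrary, $|z^*|^2\le r_1^2+r_2^2+o_P(1)$.

2. Let $z^\varepsilon$ solve (3.1) with $\Phi_k(y)=y_+/\varepsilon$ and data $d$. The vector $q+Mz^\varepsilon+\varepsilon z^\varepsilon$ is nonnegative and orthogonal to $z^\varepsilon\ge0$. Comparing this with (2.1) and using skew symmetry, we get $\langle z^\varepsilon,z^*-z^\varepsilon\rangle\ge0$ whenever (2.1) is uniquely solvable. By item 1 and Theorems 3.1–3.3,

$$|z^*-z^\varepsilon|^2\le|z^*|^2-|z^\varepsilon|^2\le\sum_k\bigl(r_k^2-(r_k^\varepsilon)^2\bigr)+o_P(1)$$

with probability tending to one. The sum tends to zero with $\varepsilon$.

Apply Theorem 3.3 with each exact solution replaced by the corresponding $z^\varepsilon$, and let $\Omega^\varepsilon$ be the resulting solution of (3.5). By continuity, every limit point of the bounded family $\Omega^\varepsilon$ solves (3.5) for $\varepsilon=0$. By Theorem 3.2, there is only one such point. Letting first $n\to\infty$ and then $\varepsilon\to0$ proves (3.7). ∎

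For two exact solutions, (3.5) is (2.5). Hence the quantities (2.6) are well defined, and

$$|z^*(\tilde d)-z^*(d)|^2\to\mathcal E_0(\delta).$$

We can now prove the main result.

**Theorem 3.5.** *In the Gaussian model of Section 2, let (2.3) hold and fix $\delta\in(0,1)$. Every recovery method $\hat z$ satisfies*

$$|\hat z-z^*|^2=\mathcal E(\delta)+(1+o_P(1))\,|\hat z-z^\circ|^2+o_P(1). \tag{3.10}$$

*In particular, $|z^\circ-z^*|^2\to\mathcal E(\delta)$, while $\mathsf P\bigl(|\hat z-z^*|^2\le\mathcal E(\delta)-c\bigr)\to0$ for every method and every $c>0$.*

**Proof.** 1. Write $\omega_k=\omega_k(t^2)$. We claim that the scalar model of $z^\circ$ is

$$R_k^2=\omega_k,\qquad\Gamma_k=t\gamma_k,\qquad \eta_k^\circ(y)=\frac1{\gamma_k}\mathsf E\bigl(ty-(1-t)\mu_k+\nu_kG\bigr)_+ .$$

By (2.7), $\eta_k^\circ$ is the inverse of $s\mapsto Q_k^\circ(s)+t\gamma_ks$, which is (3.4). Also, $0<\dot\eta_k^\circ<t/\gamma_k<1/\Gamma_k$.

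To check (3.3), take $Y_k^\circ\sim N(-\mu_k,1+\omega_{\bar k})$ independent of $G,G_0$, and put

$$Y_k=tY_k^\circ-(1-t)\mu_k+\nu_kG,\qquad Y_k'=tY_k^\circ-(1-t)\mu_k+\nu_kG_0 .$$

Both variables are $N(-\mu_k,V_k)$, and their covariance is $t^2(1+\omega_{\bar k})$. Given $Y_k^\circ$, the variables $(Y_k)_+/\gamma_k$ and $(Y_k')_+/\gamma_k$ are independent with mean $\eta_k^\circ(Y_k^\circ)$. By (2.5) and (3.6),

$$\kappa_k\mathsf E\eta_k^\circ(Y_k^\circ)^2=\frac{\kappa_k}{\gamma_k^2}\mathsf E(Y_k)_+(Y_k')_+=\omega_k,\qquad \kappa_k\mathsf E\dot\eta_k^\circ(Y_k^\circ)=\frac{t\kappa_k}{\gamma_k}\mathsf P(Y_k>0)=t\gamma_{\bar k}.$$

This proves the claim.

2. The same variables satisfy

$$\operatorname{Cov}(Y_k^\circ,Y_k)=t(1+\omega_{\bar k}),\qquad \frac{\kappa_k}{\gamma_k}\mathsf E\,\eta_k^\circ(Y_k^\circ)(Y_k)_+=\omega_k .$$

Moreover, $\omega_k\le r_k\sqrt{\omega_k}$. Thus $\Omega=\omega$ solves (3.5) for the models of $z^\circ$ and $z^*$ with $\rho=t$. By Theorems 3.2–3.4,

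$$\langle z^\circ,z^\circ\rangle_k\to\omega_k,\qquad\langle z^\circ,z^*\rangle_k\to\omega_k,\qquad\langle z^*,z^*\rangle_k\to r_k^2 . \tag{3.11}$$

3. We use the standard Bayesian device of conditionally independent copies. Fix $K$. Given $\tilde d$, let $d^1=d,d^2,\dots,d^K$ be independent, each with the conditional law of $d$. Each $d^j$ is $t$-correlated with $\tilde d$, and any two of them are $t^2$-correlated. Hence $\langle z^*(d^i),z^*(d^j)\rangle_k\to\omega_k$ for $i\ne j$.

Put $w^j=z^*(d^j)-z^\circ$. By (3.11),

$$|w^j|^2\to\mathcal E(\delta),\qquad\langle w^i,w^j\rangle\to0\quad(i\ne j),\qquad |w^1+\dots+w^K|^2\to K\mathcal E(\delta).$$

Let $u=u(\tilde d)$ satisfy $|u|\le1$, and let $\theta>0$. Conditional independence and Jensen's inequality give

$$\mathsf P\bigl(\langle u,w^1\rangle>\theta\bigr)^K\le\mathsf P\bigl(\langle u,w^j\rangle>\theta\ \ \forall j\bigr)\le\mathsf P\bigl(|w^1+\dots+w^K|>K\theta\bigr).$$

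If $K\theta^2>\mathcal E(\delta)$, the right-hand side tends to zero. Applying this also to $-u$, we get $\langle u,w^1\rangle\to0$.

Now write $\hat z-z^\circ=\Delta u$, where $\Delta=|\hat z-z^\circ|$ and $|u|\le1$. Then

$$|\hat z-z^*|^2=|w^1|^2+\Delta^2-2\Delta\langle u,w^1\rangle .$$

Since $2\Delta\le1+\Delta^2$, this proves (3.10). ∎

The same proof applied to one block shows that $e_1(t^2)$ and $e_2(t^2)$ are the least errors for $x$ and $\Lambda$ separately, and that $z^\circ$ attains both.

We next show that the optimal feedback functions are unique.

**Theorem 3.6.** *Under the assumptions of Theorem 3.5, fix $k$, $s>0$, and $\theta>0$. There is $c>0$ with the following property. Let $\bar z$ be a recovery method that solves (1.3) with data $\tilde d$ and feedback functions $Q_1,Q_2$, which may depend measurably on $\tilde d$ and on $n$. Then*

$$\mathsf P\bigl(|Q_k(s)-Q_k^\circ(s)|\ge\theta\ \text{ and }\ |\bar z-z^*|^2\le\mathcal E(\delta)+c\bigr)\to0 .$$

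**Proof.** Choose $b\in(0,s/2)$ such that $|Q_k^\circ(u)-Q_k^\circ(s)|\le\theta/2$ for $|u-s|\le2b$. The law of $\eta_k^\circ(Y_k^\circ)$ gives positive mass to every open subinterval of $(0,\infty)$. By (3.7), there is $c_1>0$ such that, with probability tending to one, each of the intervals $[s-2b,s-b]$ and $[s+b,s+2b]$ contains at least $c_1n$ components $z_i^\circ$ with $i\in I_k$.

Suppose that $Q_k(s)\ge Q_k^\circ(s)+\theta$. For a component in the second interval, either $\bar z_i\le s$, so that $z_i^\circ-\bar z_i\ge b$, or $Q_k(\bar z_i)-Q_k^\circ(z_i^\circ)\ge\theta/2$. If $Q_k(s)\le Q_k^\circ(s)-\theta$, we use the first interval in the same way. In both cases,

$$|\bar z-z^\circ|^2+|Q(\bar z)-Q^\circ(z^\circ)|^2\ge c_1\min(b,\theta/2)^2 .$$

Subtracting the two systems gives $Q(\bar z)-Q^\circ(z^\circ)=-\tilde M(\bar z-z^\circ)$, and $\|\tilde M\|\le2+\sqrt\kappa$ with probability tending to one. Hence $|\bar z-z^\circ|^2\ge2c$ for some $c>0$ independent of $Q$. It remains to apply (3.10). ∎

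**Corollary 3.1.** *In the same model, let $\Psi$ be a fixed feedback function and let $Q_k=\tau_k\Psi$, where $\tau_1,\tau_2>0$ are chosen from $\tilde d$ by any measurable rule. For every $\delta\in(0,1)$, with at most one exception, there is $c>0$ such that $|\bar z-z^*|^2\ge\mathcal E(\delta)+c$ with probability tending to one. For $\Psi(s)=\ln s$ and $\Psi(s)=(s-1/s)/2$, there is no exception.*

**Proof.** If $\mu_k\le0$, then $H_k(r)>r\sqrt{\kappa_k/2}$, and (2.3) forces $\kappa_k<\kappa_{\bar k}$. This cannot hold for both $k$, so we may fix $k$ with $\mu_k>0$.

Suppose that $\Psi$ and $Q_k^\circ$ are not proportional. Then, for some $s,s'$, the point $(Q_k^\circ(s),Q_k^\circ(s'))$ has positive distance from the span of $(\Psi(s),\Psi(s'))$. Theorem 3.6, applied at $s$ and $s'$, gives the required bound.

We have $\varphi(u)-u\to0$ as $u\to+\infty$, and $\ln\varphi(u)\sim-u^2/2$ as $u\to-\infty$. Therefore

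$$Q_k^\circ(s)=\frac{1-t}{t}\bigl((1+t)\gamma_ks+\mu_k\bigr)+o(1)\quad(s\to\infty),\qquad Q_k^\circ(s)\sim-\frac{\nu_k}t\sqrt{2\ln(1/s)}\quad(s\to+0).$$

The ratio of the slope of the asymptote to its intercept determines $t$. So $\Psi$ is proportional to $Q_k^\circ$ for at most one $\delta$. The behavior at zero excludes the two listed functions for every $\delta$. ∎

It remains to compare the optimal error with the unregularized one.

**Theorem 3.7.** *Let (2.3) hold, and put $f_k=\kappa_k(2\pi V_k)^{-1/2}\exp(-\mu_k^2/(2V_k))$. As $\delta\to0$,*

$$\mathcal E(\delta)\sim C_*\delta^{4/3},\qquad\mathcal E_0(\delta)\sim2^{1/3}C_*\delta^{4/3},\qquad C_*=(\gamma_1+\gamma_2)\left(\frac{3\sqrt\pi}2\cdot\frac{\gamma_2V_1+\gamma_1V_2}{f_1\sqrt{\gamma_1}+f_2\sqrt{\gamma_2}}\right)^{2/3}.$$

**Proof.** 1. Let $\mathsf P_u$ refer to a Gaussian pair $(Y,Y')$ with marginals $N(-\mu_k,V_k)$ and covariance $V_k-u$, where $0\le u\le V_k$. This pair can be written as $\bar Y\pm\sqrt{u/2}\,G$, with $\bar Y\sim N(-\mu_k,V_k-u/2)$ independent of $G$. Hence, as $u\to0$,

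$$\kappa_k\mathsf P_u(Y>0>Y')=\frac{\kappa_k}2\,\mathsf P\bigl(|\bar Y|<\sqrt{u/2}\,|G|\bigr)\sim f_k\sqrt{u/\pi}.$$

The strictly increasing function $J_k(u)=\kappa_k\int_0^u\mathsf P_v(Y>0>Y')\,dv$ therefore satisfies

$$J_k(u)\sim\frac{2f_k}{3\sqrt\pi}\,u^{3/2}. \tag{3.12}$$

By (3.6), $\kappa_k\mathsf P(Y>0)=\gamma_1\gamma_2$. Together with (A) and (2.4), this gives

$$\kappa_k\mathsf E_uY_+Y_+'=\gamma_k^2r_k^2-\gamma_1\gamma_2u+J_k(u).$$

2. Put $\theta=1-\rho$ and $e_k=e_k(\rho)$. The covariance in (2.5) equals $V_k-u_k$, where $u_k=e_{\bar k}+\theta(V_k-e_{\bar k})$. Thus (2.5) becomes

$$\gamma_ke_k-\gamma_{\bar k}e_{\bar k}=\theta\gamma_{\bar k}(V_k-e_{\bar k})-J_k(u_k)/\gamma_k . \tag{3.13}$$

When the two equations are added, their left-hand sides cancel:

$$\sum_kJ_k(u_k)/\gamma_k=\theta\sum_k\gamma_{\bar k}(V_k-e_{\bar k}). \tag{3.14}$$

Let $\theta\to0$. Since $1\le V_k-e_{\bar k}\le V_k$, relations (3.12) and (3.14) show that $\max_ku_k$ is of exact order $\theta^{2/3}$. In particular, $e_k\to0$. By (3.13) and (3.14), $\gamma_1e_1-\gamma_2e_2=O(\theta)$.

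Put $\zeta=e_1/\gamma_2$. Then $e_k=\gamma_{\bar k}\zeta+O(\theta)$ and $u_k=\gamma_k\zeta+O(\theta)$, so $\zeta$ is also of exact order $\theta^{2/3}$. Substitution in (3.14) gives

$$\frac2{3\sqrt\pi}\bigl(f_1\sqrt{\gamma_1}+f_2\sqrt{\gamma_2}\bigr)\zeta^{3/2}\sim\theta(\gamma_2V_1+\gamma_1V_2).$$

Hence $e_1(\rho)+e_2(\rho)\sim C_*(1-\rho)^{2/3}$. Both assertions follow from (2.6), because $1-t^2=\delta^2$ and $1-t\sim\delta^2/2$. ∎

The order of limits matters: the dimension tends to infinity before $\delta$ tends to zero. The gap in Corollary 3.1 is proved at fixed $\delta$, and we make no claim about its relative size as $\delta\to0$. Non-Gaussian data are not covered.

In Example 1, Theorem 3.7 gives $C_*\approx5.52$ and $2^{1/3}C_*\approx6.95$, in agreement with the last row of Table 1. These constants depend on $\kappa,\mu_1,\mu_2$, but their ratio $2^{1/3}$ is the same for all parameters satisfying (2.3).
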